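# One Ranking for All Bucket Orders: Principal Rankings and the Borda Count

Claude

*Autonomous unpublished manuscript*

## Abstract

In principal component analysis, one ordered basis yields the best representation in every dimension. We ask whether ranking data have an analogous property. Achab, Korba and Clémençon summarize a distribution on $\mathfrak S_n$ by a bucket order and measure the loss by a mass transportation distortion. Is there always a single ranking that can be cut into a nearly optimal bucket order, whichever of the $2^{n-1}$ shapes is requested? We show that there is, with no assumption on the distribution. The Borda ranking is within a factor $5$ of the optimum for all shapes at once, whereas the Kemeny median can lose a factor of order $n$. No choice of ranking guarantees a factor below $1+\sqrt{3/2}$, and for three buckets the best factor is exactly $2$. The guarantee can be learnt, with no additive error, from $O(n\log\log n)$ observations. This order is sharp for the empirical Borda ranking, and every estimator needs $\Omega(n)$. Finally, for the $\ell_q$ cost, sorting items by the $L^s$ centres of their ranks gives a bounded factor if and only if $s=q+1$.

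## 1. Introduction

The dimension of a summary is rarely known in advance. With vector data this causes little trouble, since the principal axes are computed once and truncated where needed. For ranking data, Achab et al. (2019) proposed to reduce dimension by grouping the items into ordered buckets. The role of the dimension is then played by the list of bucket sizes, called the *shape*. Each of the $2^{n-1}$ shapes has its own optimization problem, and the finest one is Kemeny aggregation.

Under strong and strict stochastic transitivity, these authors proved that all the problems are solved by cutting the Kemeny median into segments. Their experiments and their algorithm proceed in this way. For a general distribution the optimal bucket orders of different shapes may contradict one another, and it is not clear that any ranking is even approximately compatible with all of them.

We prove that such a ranking always exists. It cannot in general be the Kemeny median, which may fail even when the majority relation is a total order with a constant margin. It suffices instead to sort the items by mean rank. This extends the factor $5$ of Coppersmith et al. (2006) from one shape to all shapes simultaneously, at no cost in the constant. The main tool is a version of the Diaconis–Graham inequality for bucket orders. We complement this result with lower bounds valid for every ranking, and we determine how many observations the empirical Borda ranking needs.

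Section 2 states the question and the two lemmas on which the answer rests. Section 3 contains the approximation and sample complexity bounds, Section 4 works out an example, and Section 5 lists what remains open. Proofs are in Appendix A. Appendix B treats Spearman-type costs and shows that the mean rank is one case of a general rule.

## 2. Preliminaries - Background

A ranking $\sigma\in\mathfrak S_n$ gives item $i\in[n]=\{1,\dots,n\}$ the rank $\sigma(i)$. It *sorts* a vector $z\in\mathbb R^n$ if $z_i<z_j$ implies $\sigma(i)<\sigma(j)$. A *comparison matrix* is a family $p=(p_{i,j})_{i\ne j}$ of numbers in $[0,1]$ with $p_{i,j}+p_{j,i}=1$. A random ranking $\Sigma\sim P$ defines one by $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$. We write $x_+=\max(x,0)$.

### 2.1 Bucket Orders and Their Distortion

A *bucket order* $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ is an ordered partition of $[n]$ into nonempty sets. Its *shape* is $\lambda=(\#\mathcal C_1,\dots,\#\mathcal C_K)$ and its *dimension* is $\prod_k\lambda_k!-1$. We write $i\prec_{\mathcal C}j$ when the bucket of $i$ precedes that of $j$. A ranking $\sigma$ *extends* $\mathcal C$ if $i\prec_{\mathcal C}j$ implies $\sigma(i)<\sigma(j)$.

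The *distortion* of $\mathcal C$ is the Wasserstein distance, with Kendall's $\tau$ as cost, from $P$ to the set of distributions supported on the extensions of $\mathcal C$. Achab et al. (2019, Section 2.3) showed that it equals
$$
\Lambda_p(\mathcal C)=\sum_{i\prec_{\mathcal C}j}p_{j,i}.
$$
It is attained by mapping $\Sigma$ to the extension $\Sigma_{\mathcal C}$ that orders each bucket as $\Sigma$ does.

We use this formula for every comparison matrix, and let $\Lambda_p^*(\lambda)$ be its minimum over bucket orders of shape $\lambda$. When $p$ comes from a distribution $P$, or from a single ranking $\sigma$, we also write $\Lambda_P$ or $\Lambda_\sigma$.

### 2.2 Principal Rankings

For a ranking $\pi$ and a shape $\lambda$, the *segmentation* $\pi^\lambda$ is the unique bucket order of shape $\lambda$ that $\pi$ extends.

**Definition 1.** A ranking $\pi$ is *$A$-principal* for $p$ if $\Lambda_p(\pi^\lambda)\le A\,\Lambda_p^*(\lambda)$ for every shape $\lambda$.

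We ask whether some finite $A$ can be achieved for all $n$ and all distributions. The following family rules out the obvious candidates. Under $P_\eta$, items $2,\dots,n$ appear in their natural order, while item $1$ comes first with probability $1-\eta$ and last with probability $\eta$.

**Proposition 2.** *Let $0<\eta<1$. If a ranking places item $1$ first and is $A$-principal for $P_\eta$, then $A\ge \eta(n-1)/(1-\eta)$.*

Indeed, for the shape $(1,n-1)$, putting item $1$ on top costs $\eta(n-1)$, while putting item $2$ on top costs $1-\eta$.

For $\eta=1/3$, the identity agrees with a majority of at least $2/3$ on every pair. It is the Kemeny median, the Copeland ranking and the ranking by median rank. All three therefore lose a factor $(n-1)/2$.

### 2.3 Inversions and Displacements

Given a shape $\lambda$, put $t_k=\lambda_1+\dots+\lambda_k$ and $t_0=0$. Let $I_k$ be the real interval $[t_{k-1}+1,t_k]$. For $\mathcal C$ of shape $\lambda$ and $i\in\mathcal C_k$, set $I_{\mathcal C}(i)=I_k$. For $z\in\mathbb R^n$ and $q\ge1$, define
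$$
\Phi_q(z,\mathcal C)=\Big(\sum_i \operatorname{dist}\big(z_i,I_{\mathcal C}(i)\big)^q\Big)^{1/q},\qquad \Phi=\Phi_1 .
$$

**Lemma 3.** *For every ranking $\sigma$ and bucket order $\mathcal C$, we have $\Lambda_\sigma(\mathcal C)\le\Phi(\sigma,\mathcal C)$.*

For singleton buckets this is the inequality of Diaconis and Graham (1977) between Kendall's $\tau$ and the footrule. In the general statement, an item is charged only for reaching the *nearest end* of its interval, however long that interval is. The second lemma is a standard rearrangement inequality.

**Lemma 4.** *If $\pi$ sorts $z$, then $\Phi_q(z,\pi^\lambda)\le\Phi_q(z,\mathcal C)$ for every $\mathcal C$ of shape $\lambda$.*

### 2.4 Related Work

In our terms, Achab et al. (2019, Section 3) proved that the Kemeny median is $1$-principal under strong and strict stochastic transitivity. This hypothesis requires that no $p_{i,j}$ equal $1/2$, and that $p_{i,j}>1/2$ imply $p_{i,k}\ge p_{j,k}$ for all other $k$.

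Without it, guarantees were known at the two ends of the range of shapes. For two buckets, the Borda ranking is optimal by a classical counting identity; the shape $(1,n-1)$ goes back to Farkas and Nitzan (1979). For singleton buckets, Coppersmith et al. (2006) proved that the Borda ranking is a $5$-approximation, and that this is tight on tournaments. We follow the outline of their proof, with Lemma 3 and an extremal argument to handle the unpenalized disorder inside buckets. For the same shape, Kenyon-Mathieu and Schudy (2007) gave an approximation scheme. By Proposition 2, even an exact solution for that shape gives no constant factor for the others.

The closest result covering general shapes is that of Fagin et al. (2004), who obtained constant-factor aggregates with ties by segmenting the ranking by median rank. Their distances charge for ties. For full input rankings, the Kendall version of their cost is
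$$
\Lambda_P(\mathcal C)+\tfrac12\sum_k\tbinom{\lambda_k}{2}.
$$
The second term can be of order $n^2$ when the distortion is of order $1$. A multiplicative guarantee for the distortion implies one for this cost, but Proposition 2 shows that the converse fails. Romano et al. (2026) study this cost under shape constraints, through heuristics and integer programming. For full rankings, Fagin et al. (2016) showed that the mean rank, median rank and Copeland rules all achieve constant factors. Our question separates these rules.

Asking for one ordering that serves every budget is familiar in clustering (Mettu and Plaxton, 2003; Dasgupta and Long, 2005). Clémençon and Irurozki (2026) develop the transport approach in another direction, using mixtures of local medians. To our knowledge, the existence of principal rankings has not been considered before.

## 3. Principal Rankings - Approximation Bounds and Sample Complexity

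The *mean rank* of item $i$ is $r_i=r_i(p)=1+\sum_{j\ne i}p_{j,i}$. It equals $\mathbb E[\Sigma(i)]$ when $p$ comes from a distribution. A *Borda ranking* is any ranking that sorts $r$.

**Theorem 5.** *Let $p$ be a comparison matrix and $\pi$ a Borda ranking. For every shape $\lambda$ with $K\ge2$ buckets,*
$$
\Lambda_p(\pi^\lambda)\le\min(K-1,\,5)\;\Lambda_p^*(\lambda).
$$
*In particular, $\pi$ is $5$-principal.*

The tournaments of Coppersmith et al. (2006) show that $5$ cannot be lowered in this statement. Under strong and strict stochastic transitivity, $p_{i,j}>1/2$ implies $r_i<r_j$. The Borda ranking is then the Kemeny median, so nothing is lost in the case previously understood.

**Remark (Dimension-distortion curve).** The theorem applies to any constraint that depends only on the shape. For every $d$, the best segmentation of $\pi$ of dimension at most $d$ is within a factor $5$ of the best bucket order of dimension at most $d$. The same holds for a prescribed number of buckets.

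**The cost of using a single ranking.** Some loss is unavoidable, even when $P$ is known and computation is unrestricted.

**Theorem 6.**

*(i) Under $P_{1/2}$, every ranking $\pi$ admits a shape $\lambda$ with at most three buckets such that $\Lambda_P(\pi^\lambda)\ge\frac{2(n-1)}{n+1}\Lambda_P^*(\lambda)>0$.*

*(ii) For every $A<1+\sqrt{3/2}$, there is a distribution with no $A$-principal ranking.*

Thus the best universal factor for at most three buckets is exactly $2$, and the Borda ranking attains it. For all shapes, the best factor is strictly larger than $2$.

**Learning a principal ranking.** Let $\Sigma_1,\dots,\Sigma_N$ be independent draws from $P$. An *empirical Borda ranking* sorts the averages $\widehat r_i=\frac1N\sum_s\Sigma_s(i)$.

A uniform deviation bound on the empirical distortion would leave an additive error. Such an error is uninformative when $\Lambda_P^*(\lambda)$ is small, which is when dimensionality reduction is most useful. The next bound is purely multiplicative and requires no margin condition.

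**Theorem 7.** *There is a universal constant $c$ such that the following holds. Let $n\ge3$, $\epsilon,\delta\in(0,1/2]$, and*
$$
N\ge c\,\frac{n}{\epsilon^2}\,\log\Big(\frac{\log n}{\delta}\Big).
$$
*For every $P$, with probability at least $1-\delta$, every empirical Borda ranking is $(5+\epsilon)$-principal for $P$.*

One event covers all shapes, so the shape may be chosen after seeing the data. The factor $n$ is necessary for every method, and the iterated logarithm is necessary for this one.

**Theorem 8.** *Fix $A\ge1$.*

*(i) Suppose that an estimator returns an $A$-principal ranking with probability at least $2/3$ for every $P$ on $\mathfrak S_n$. Then $N\ge(n-1)/(4A)$.*

*(ii) There are distributions $P^{(n)}$ on $\mathfrak S_n$ with the following property. If*
$$
n\le N\le \frac{n\log\log n}{6\log(24A)},
$$
*then, with probability tending to $1$ as $n\to\infty$, no empirical Borda ranking is $A$-principal for $P^{(n)}$.*

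## 4. A Worked Example

Proposition 2 concerns one shape. The next example shows that the Kemeny median can hide a sparse structure from *all* of its segmentations.

Take two groups $F$ and $G$ of $m\ge3$ items each, and two further items $x$ and $y$. Each group is shuffled uniformly. The overall order is $(F,y,x,G)$ with probability $2/3$ and $(x,F,G,y)$ with probability $1/3$.

The Kemeny medians are the rankings of the form $(F,y,x,G)$, since these are the rankings that follow every strict majority. Their two-bucket segmentations have the following distortions.

| Position of the cut | Distortion |
|---|---|
| inside $F$ or inside $G$ | at least $(m-1)/2$ |
| just after $F$, or just before $G$ | $m/3$ |
| between $y$ and $x$ | $(2m+1)/3$ |

Adding cuts cannot decrease the distortion. Every nontrivial segmentation of a Kemeny median therefore costs at least $m/3$.

The mean ranks are $r_x=(2m+5)/3$ and $r_y=(4m+4)/3$, and Borda rankings have the form $(F,x,y,G)$. Cutting in the middle gives $(F\cup\{x\},\{y\}\cup G)$. Its distortion is $2/3$ for every $m$.

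## 5. Conclusion

Every ranking distribution has a single ranking from which nearly optimal bucket orders of all shapes can be read. It is obtained by sorting $n$ averages, and can be learnt from a nearly linear number of observations.

We have not determined the best universal factor, which lies between $1+\sqrt{3/2}\approx2.22$ and $5$. Nor do we know whether another estimator achieves a constant factor from $O(n)$ observations. Appendix B answers the existence question for all $\ell_q$ costs, but the Hamming cost remains open.

## Appendix A - Technical Proofs

### Proof of Lemma 3

Let $w_u$ be the index of the bucket containing the item of rank $u$ in $\sigma$. Let $\beta_u$ be the index $k$ with $u\in I_k$. The word $w$ is a rearrangement of the nondecreasing word $\beta$. We must show that
$$
\operatorname{inv}(w):=\#\{u<v:w_u>w_v\}\ \le\ \Phi(w):=\sum_u\operatorname{dist}(u,I_{w_u}).
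$$
We use induction on $\operatorname{inv}(w)$. Both sides vanish if $w=\beta$, so suppose $w\neq\beta$.

Call a position $u$ *high* if $w_u>\beta_u$, and *low* if $w_u<\beta_u$. The first position where the two words differ is high. If it lies in $I_k$, then some letter at most $k$ sits after position $t_k$, and that position is low. We may therefore choose a high position $s$ and a low position $t$ with $\beta_s<\beta_t$ and $t-s$ minimal. For $s<u<t$, minimality gives
$$
\beta_u<\beta_t\Rightarrow w_u\le\beta_u,\qquad \beta_u>\beta_s\Rightarrow w_u\ge\beta_u. \tag{1}
$$

Put $a=w_s$ and $b=w_t$. By (1), every interval $I_m$ with $\beta_s<m<\beta_t$ is filled with the letter $m$, which uses up all copies of that letter. Hence $a\ge\beta_t$ and $b\le\beta_s$.

Exchange the letters at $s$ and $t$. The number of inversions decreases by
$$
1+\#\{s<u<t: b\le w_u<a\}+\#\{s<u<t: b<w_u\le a\},
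$$
and $\Phi$ decreases by
$$
2+\#\{s<u<t:\beta_u<a\}+\#\{s<u<t:\beta_u>b\}.
$$

Let $s<u<t$. If $\beta_u\ge a$, then $\beta_u=\beta_t=a$, and (1) gives $w_u\ge a$. Thus $w_u<a$ implies $\beta_u<a$. Symmetrically, $w_u>b$ implies $\beta_u>b$. So $\Phi$ decreases at least as much as $\operatorname{inv}$, and the induction hypothesis completes the proof. ∎

### Proof of Lemma 4

If an interval $I$ lies to the left of an interval $J$, then $f=\operatorname{dist}(\cdot,I)^q-\operatorname{dist}(\cdot,J)^q$ is nondecreasing. Indeed, the derivative of $\operatorname{dist}(x,I)^q$ is almost everywhere a nondecreasing function of $x-\operatorname{proj}_I(x)$, and $\operatorname{proj}_I\le\operatorname{proj}_J$.

If $\mathcal C\ne\pi^\lambda$, there are items with $\pi(i)<\pi(j)$ and $j\prec_{\mathcal C}i$. Take $I=I_{\mathcal C}(j)$ and $J=I_{\mathcal C}(i)$. Exchanging the two items changes $\Phi_q^q$ by $f(z_i)-f(z_j)\le0$. It also increases $\sum_k\sum_{l\in\mathcal C_k}k\,\pi(l)$, so finitely many exchanges lead to $\pi^\lambda$. ∎

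### Proof of Theorem 5

**The factor $K-1$.** For a set $S$ of $t$ items,
$$
\Lambda_p(S,S^c)=\sum_{i\in S}r_i-t(t+1)/2.
$$
The first $t$ items of $\pi$ minimize this quantity. A bucket order has $K-1$ two-bucket coarsenings, and its distortion lies between the maximum and the sum of theirs. Comparing the coarsenings of $\pi^\lambda$ with those of an optimal bucket order gives the factor $K-1$.

**The factor $5$.** We allow approximate mean ranks, as Theorem 7 will need them. Let $\pi$ sort an arbitrary $z\in\mathbb R^n$, and put $\mathcal B=\pi^\lambda$. Let $\mathcal C$ be optimal for the shape $\lambda$, and put $D=\Lambda_p(\mathcal C)$. Write $b(i)$ and $c(i)$ for the bucket indices of $i$ in $\mathcal B$ and $\mathcal C$, and set $M=\{i:b(i)\ne c(i)\}$.

Let $\mathcal Q$ be the set of comparison matrices $p'$ such that $p'_{i,j}=1$ whenever $i\prec_{\mathcal C}j$. We claim that
$$
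\Lambda_{p'}(\mathcal B)\le\Phi(r(p'),\mathcal B)\qquad\text{for all }p'\in\mathcal Q. \tag{2}
$$

The set $\mathcal Q$ is a cube, with one coordinate for each pair inside a bucket of $\mathcal C$. On this cube, $r_i(p')\in I_{\mathcal C}(i)$. On $I_{\mathcal C}(i)$, the function $\operatorname{dist}(\cdot,I_{\mathcal B}(i))$ is affine with slope $\phi_i=\operatorname{sign}(c(i)-b(i))$. Hence
$$
g(p')=\Lambda_{p'}(\mathcal B)-\Phi(r(p'),\mathcal B)
$$
is affine on $\mathcal Q$.

Consider a pair with $c(i)=c(j)$. If $b(i)=b(j)$, its coordinate does not affect $g$. If $b(i)<b(j)$, then $\phi_i\ge\phi_j$, and $p'_{j,i}$ has coefficient $1-\phi_i+\phi_j$. This coefficient is $1$ when $\phi_i=\phi_j$, and is nonpositive otherwise.

Let $\sigma$ be an extension of $\mathcal C$ that orders each bucket by decreasing $\phi$, and then by decreasing $b$. Its matrix makes a maximizing choice in every coordinate, so it maximizes $g$. Lemma 3 gives $g\le0$ at this matrix, which proves (2).

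Now take the $p'\in\mathcal Q$ that agrees with $p$ inside the buckets of $\mathcal C$. Put $y=r(p')$ and $H=\Phi(y,\mathcal B)$. Since $\sum_{i<j}|p_{i,j}-p'_{i,j}|=D$, we have
$$
\|y-r\|_1\le2D,\qquad \Lambda_p(\mathcal B)\le D+\Lambda_{p'}(\mathcal B)\le D+H. \tag{3}
$$

Items outside $M$ contribute nothing to $H$, and their terms on the two sides of Lemma 4 cancel. Therefore
$$
\begin{aligned}
H&\le\sum_{i\in M}|y_i-z_i|+\sum_{i\in M}\operatorname{dist}(z_i,I_{\mathcal B}(i))\\
&\le\sum_{i\in M}|y_i-z_i|+\sum_{i\in M}\operatorname{dist}(z_i,I_{\mathcal C}(i))\ \le\ 2\sum_{i\in M}|y_i-z_i|,
\end{aligned}
$$
where the last step uses $y_i\in I_{\mathcal C}(i)$. By (3),
$$
H\le4D+2\sum_{i\in M}|z_i-r_i|. \tag{4}
$$
Taking $z=r$ yields $\Lambda_p(\mathcal B)\le5D$. ∎

### Proof of Theorem 6

In the shapes below, entries equal to zero are omitted.

**(i)** Let $k=\pi(1)$. By symmetry we may assume $k\le(n+1)/2$. For $\lambda=(k-1,1,n-k)$, the segmentation $\pi^\lambda$ isolates item $1$ and costs at least $(n-1)/2$. Segmenting the order $(2,\dots,n,1)$ costs $k/2\le(n+1)/4$. The optimum is positive, because item $1$ is always separated from some other item.

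**(ii)** Let $m\ge2$, $n=m^4+1$, $\eta=1/m$ and $u=m^3$. Divide items $2,\dots,n$ into $u$ groups of size $m$. The groups appear in a fixed order, and each is shuffled uniformly. Item $1$ is first with probability $1-\eta$ and last otherwise.

Let $\pi$ be any ranking, with $k$ items before item $1$, and put $x=k/u$. If item $1$ is isolated in a segmentation of $\pi$, the pairs containing it cost
$$
E=(1-\eta)k+\eta(m^4-k)=u+(1-2\eta)k .
$$

*First shape: $\lambda=(1,m,\dots,m)$.* Placing item $1$ first and then the groups shows that $\Lambda_P^*(\lambda)\le u$. In $\pi^\lambda$, the pairs containing item $1$ cost at least $E-m$.

Delete item $1$ from $\pi^\lambda$. What remains has a cut after position $1+jm$ for every $j\geq 0$ with $1+jm\le k$, hence at least $k/m$ such cuts.

Suppose that $i$ belongs to an earlier group than $i'$ but to a later bucket. Then $p_{i,i'}=1$, and $p_{i,l}\ge p_{i',l}$ for all other $l$, so exchanging $i$ and $i'$ does not increase the distortion. For a lower bound we may thus assume that the groups are in order. Each of the cuts above then splits a different group, at a cost of at least $(m-1)/2$. Altogether,
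$$
\frac{\Lambda_P(\pi^\lambda)}{\Lambda_P^*(\lambda)}\ge1-\eta^2+\frac{3-5\eta}{2}\,x .
$$
If $x\ge1$, this is at least $5/2-o(1)$ as $m\to\infty$, which suffices. Assume from now on that $x<1$.

*Second shape: $\lambda=(k,1,m^4-k)$.* Here $\pi^\lambda$ costs at least $E$. Segmenting a ranking that lists the groups in order and puts item $1$ last costs at most $k+1+\binom m2\le k+m^2$. Hence
$$
\frac{\Lambda_P(\pi^\lambda)}{\Lambda_P^*(\lambda)}\ge\frac{1+(1-2\eta)x}{x+\eta}.
$$

Suppose that an $A$-principal ranking exists for every $m$. Along a subsequence, $x$ converges to some $x_0\in[0,1]$. The two bounds give
$$
A\ge1+\max\big(3x_0/2,\ 1/x_0\big)\ge1+\sqrt{3/2}.\qquad∎
$$

### Proof of Theorem 7

We need a form of Bernstein's inequality in which the expected overshoot is proportional to the first absolute moment.

**Lemma 9.** *Let $|U|\le R$, and let $\overline U$ be the average of $N$ independent copies of $U$. Let $0<\varepsilon\le1$ and $a>0$ satisfy $k:=\varepsilon^2Na/R\ge1$. Then*
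$$
\xi=\big(|\overline U-\mathbb EU|-\varepsilon(\mathbb E|U|+a)\big)_+
$$
*satisfies $\mathbb P\{\xi>0\}\le2e^{-k}$ and $\mathbb E\xi\le2\varepsilon e^{-k}\,\mathbb E|U|$.*

*Proof.* Put $V=\pm\varepsilon N(\overline U-\mathbb EU)/R$ and $m=\varepsilon^2N\,\mathbb E|U|/R$, so that $\xi=\frac{R}{\varepsilon N}(|V|-m-k)_+$. From $e^x\le1+x+x^2$ on $[-1,1]$ and $\mathbb EU^2\le R\,\mathbb E|U|$, we get $\mathbb Ee^V\le e^m$. The first claim follows from Markov's inequality.

For $b\ge1$ we have $(x-b)_+\le e^{-b}(e^x-1-x)$. Indeed, the right side is nonnegative, and at $x=b+s$ with $s\geq0$ it is at least $1+s+s^2/2-(2+s)/e\ge s$. Since $\mathbb EV=0$,
$$
\mathbb E(V-m-k)_+\le e^{-m-k}(e^m-1)\le me^{-k}.
$$
Summing over the two signs proves the second claim. ∎

**Step 1: an event that does not depend on the shape.** Fix $\varepsilon\le1/72$. Put $L=\log n$, $\ell=n/L$ and $\kappa=\varepsilon^2N/n$. Note that $1\le L\le\ell$, and assume $\kappa\ge2$.

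Let $X_i=\Sigma(i)$ and $v_i=\mathbb E|X_i-r_i|$. Split the centred rank into a bounded part and two tails:
$$
X_i-r_i=S_i+Z_i^+-Z_i^-,\qquad Z_i^\pm=\big(\pm(X_i-r_i)-2\ell\big)_+ .
$$
Then $|S_i|\le2\ell$. With $w_i^\pm=\mathbb EZ_i^\pm$, we have $\mathbb E|S_i|+w_i^++w_i^-=v_i$.

By Lemma 9, outside an event of probability at most $4ne^{-\kappa L/2}\le4e^{1-\kappa/2}$, every item satisfies
$$
|\widehat r_i-r_i|\le\varepsilon(v_i+L),\qquad|\overline{S_i}-\mathbb ES_i|\le\varepsilon(\mathbb E|S_i|+1). \tag{5}
$$

For the tails, put $\xi_i^\pm=\big(|\overline{Z_i^\pm}-w_i^\pm|-\varepsilon(w_i^\pm+1)\big)_+$. Lemma 9 gives $\mathbb E\xi_i^\pm\le2\varepsilon e^{-\kappa}w_i^\pm$.

Group the items into at most $\lceil L\rceil$ *cells*, according to the value of $\lceil r_i/\ell\rceil$. Let $J_i^+$ consist of the items $j$ in the cell of $i$ with $r_j\le r_i$, and $J_i^-$ of those with $r_j\ge r_i$. We require that, for all $i$ and both signs,
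$$
\sum_{j\in J_i^\pm}\xi_j^\pm\le\frac{\varepsilon}{L^2}\max\Big(1,\sum_{j\in J_i^\pm}w_j^\pm\Big). \tag{6}
$$

For a fixed cell and sign, the sets $J_i^\pm$ form a chain, and their $w^\pm$-weights are at most $n^2$. For each integer $0\le s\le\lceil2\log_2n\rceil$, take the largest of these sets with weight at most $2^s$, if there is one. By Markov's inequality, its $\xi^\pm$-sum exceeds $\varepsilon2^{s-1}/L^2$ with probability at most $4L^2e^{-\kappa}$. If none of these $O(L^2)$ events occurs, then (6) holds.

Thus (5) and (6) both hold with probability $1-O(L^4e^{-\kappa/2})$. This is at least $1-\delta$ once $\kappa$ exceeds a universal multiple of $\log(L/\delta)$. The rest of the proof is deterministic on this event.

**Step 2: misplaced items.** Fix any shape, and use the notation of the proof of Theorem 5 with $z=\widehat r$. Put $Y_i=\Sigma_{\mathcal C}(i)$, so that $y_i=\mathbb EY_i$. Set
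$$
a_i=\mathbb E|X_i-Y_i|,\qquad h_i=\operatorname{dist}(y_i,I_{\mathcal B}(i)).
$$
Then $\sum_ih_i=H$. Also $\sum_ia_i\le2D$, because $|X_i-Y_i|$ is at most the number of pairs containing $i$ on which $\Sigma$ and $\Sigma_{\mathcal C}$ disagree.

Call the numbers $t_k+1/2$, for $1\le k<K$, the *cut points*. Each $Y_j$ stays on a fixed side of each cut point.

For $i\in M$, we have $h_i\ge1$, and some cut point $\gamma_i$ satisfies $|y_i-\gamma_i|\le h_i$. Since $\mathbb E|Y_i-y_i|$ is twice the expected deviation towards $\gamma_i$, it is at most $2h_i$. Hence $v_i\le2a_i+2h_i$.

Call $i\in M$ *light* if $a_i+h_i\le L$. By (5), for $i\in M$,
$$
|\widehat r_i-r_i|\le
\begin{cases}
3\varepsilon(a_i+h_i)&\text{if $i$ is not light,}\\
5\varepsilon(a_i+h_i)+\xi_i^++\xi_i^-&\text{if $i$ is light.}
\end{cases}\tag{7}
$$
The second line follows from $|\widehat r_i-r_i|\le\varepsilon(v_i+3)+\xi_i^++\xi_i^-$.

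**Step 3: the tails of light items.** In a cell containing light items, let $i$ be one with largest mean rank, and put $\gamma=\gamma_i$. Then $|r_i-\gamma|\le L$, so every $j\in J_i^+$ satisfies
$$
\gamma-2\ell\le r_j\le\gamma+L.
$$
We bound $w_j^+$ according to the side of $\gamma$ on which $Y_j$ lies.

- If $Y_j<\gamma$, then $Z_j^+\le(X_j-\gamma)_+\le|X_j-Y_j|$. Hence $w_j^+\le a_j$.
- If $Y_j>\gamma$, then $w_j^+\le\mathbb E(X_j-r_j)_+=\mathbb E(r_j-X_j)_+\le L+a_j$.

In the second case, $w_j^+\le2a_j$ unless $a_j<L$, and then $y_j-\gamma\le2L$. Suppose that $k$ items are exceptional in this way. Their ranks $Y_j$ are distinct integers above $\gamma$, so $\sum(Y_j-\gamma)\ge k^2/2$. Taking expectations gives $k\le4L$. Consequently,
$$
\sum_{j\in J_i^+}w_j^+\le2\sum_{j\in\text{cell}}a_j+4L^2 .
$$

All light items of the cell belong to $J_i^+$. By (6) and $h_i\ge1$, their $\xi^+$-sum is at most $\varepsilon\big(2\sum_{j\in\text{cell}}a_j+4h_i\big)$. The same argument applies to $\xi^-$, using a light item of smallest mean rank. Summing over cells,
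$$
\sum_{i\text{ light}}(\xi_i^++\xi_i^-)\le8\varepsilon(D+H).
$$

With (7), this gives $\sum_{i\in M}|\widehat r_i-r_i|\le18\varepsilon(D+H)$. By (3) and (4),
$$
\Lambda_P(\mathcal B)\le D+H\le\frac{5D}{1-36\varepsilon}\le(5+360\varepsilon)D .
$$
Taking $\varepsilon=\epsilon/360$ completes the proof. ∎

### Proof of Theorem 8

**(i)** Under $P_0$, the point mass at the identity, an $A$-principal ranking must place item $1$ first. The estimator therefore does so with probability at least $2/3$ when all observations equal the identity.

Under $P_\eta$ with $\eta=1/(4N)$, that sample has probability at least $3/4$. So item $1$ is placed first with probability at least $1/2$, which exceeds the permitted failure probability. Proposition 2 gives $A\ge(n-1)/(4N)$.

**(ii)** Let $s=\lfloor\log_2n\rfloor-4$ and $\eta=1/(4An)$. For $1\le j\le s$, let $G_j$ be the set of the $2^{j-1}$ odd integers between $2^j$ and $2^{j+1}$. For each $j$, the distribution $P^{(n)}$ gives mass $\eta$ to the ranking obtained from the identity by moving $G_j$, in order, to the bottom. The identity receives the remaining mass.

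Put $k=\lceil2N/n\rceil\le3N/n$. A given group is moved in at least $k$ observations with probability at least
$$
\binom Nk\eta^k(1-\eta)^N\ge(12A)^{-3N/n}e^{-N/(2n)}\ge(24A)^{-3N/n}\ge(\log n)^{-1/2}.
$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the probability that all $s$ counts are below $k$ is at most the product of the individual probabilities. This product is at most $\exp(-s/\sqrt{\log n})$, which tends to $0$.

Suppose then that $G_j$ is moved at least $k$ times, and let $\widehat\pi$ be an empirical Borda ranking. For $i\in G_j$, the difference $\Sigma(i)-\Sigma(i+1)$ is at least $n/2$ when $G_j$ is moved, and equals $-1$ otherwise. Hence $\widehat\pi(i+1)<\widehat\pi(i)$. Moreover $\widehat\pi(i+1)\le i+1\le2^{j+1}$, since the even item $i+1$ always precedes all items with larger labels.

Let $\lambda$ consist of $2^{j+1}$ singletons followed by one bucket. The pairs $(i,i+1)$ with $i\in G_j$ give
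$$
\Lambda_P(\widehat\pi^\lambda)\ge2^{j-1}(1-\eta).
$$
Segmenting the identity costs less than $\eta n2^j$, because only the moves of $G_1,\dots,G_j$ contribute. The ratio therefore exceeds $2A(1-\eta)>A$. ∎

## Appendix B - Other Cost Functions: The $\ell_q$ Distances

Let $q\ge1$, and use the transport cost $\|\sigma-\sigma'\|_q^q$. The $q$-th root of the resulting distortion is
$$
\Delta_q(\mathcal C)=\Big(\mathbb E\min_{\sigma\text{ extends }\mathcal C}\|\Sigma-\sigma\|_q^q\Big)^{1/q}.
$$
The case $q=1$ is the footrule, and $\Delta_2^2$ is the Spearman $\rho$ distortion of Achab et al. (2019, Appendix C). For $s\ge1$, an *$s$-centre* of item $i$ is a minimizer of $z\mapsto\mathbb E|\Sigma(i)-z|^s$.

**Theorem 10.** *Let $q\ge1$.*

*(i) If $\pi$ sorts the $(q+1)$-centres, then $\Delta_q(\pi^\lambda)\le13\,\Delta_q(\mathcal C)$ for every shape $\lambda$ and every $\mathcal C$ of that shape.*

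*(ii) If $s\ge1$ and $s\ne q+1$, then sorting the $s$-centres achieves no factor that is uniform over $n$ and $P$.*

For Spearman's $\rho$, the Borda ranking is an exact consensus, by Lemma 4 and the bias-variance decomposition. Yet it fails on other shapes, and the $3$-centres succeed in its place. The reason for the exponent is that an item near a cut pays only for its excursions to one side. The $(q+1)$-centre is the point where the two one-sided $q$-th moments agree.

**Proof of (i).** Let $X=\Sigma$, and let $Y$ be an extension of $\mathcal C$ closest to $X$. Write $\|\cdot\|$ for the $L^q$ norm of a real random variable. Put $a_i=\|X_i-Y_i\|$ and $\Delta=\Delta_q(\mathcal C)$, so that $\sum_ia_i^q=\Delta^q$. The $(q+1)$-centre $z_i$ satisfies the first-order condition
$$
\|(X_i-z_i)_+\|=\|(z_i-X_i)_+\|.
$$

Suppose that $Y_i\ge t$ almost surely. Then
$$
Y_i-t\le|Y_i-X_i|+(X_i-z_i)_++|z_i-t|,\qquad (z_i-X_i)_+\le|z_i-t|+|Y_i-X_i|.
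$$
Combining these with the first-order condition gives
$$
\|Y_i-t\|\le2a_i+2|z_i-t|. \tag{8}
$$
By symmetry, (8) also holds if $Y_i\le t$ almost surely.

We apply (8) twice. First, when $z_i\notin I_{\mathcal C}(i)$, take $t=z_i$. This gives $\operatorname{dist}(z_i,I_{\mathcal C}(i))\le2a_i$. With $\mathcal B=\pi^\lambda$, Lemma 4 yields
$$
\Phi_q(z,\mathcal B)\le\Phi_q(z,\mathcal C)\le2\Delta .
$$

Second, when $I_{\mathcal B}(i)\ne I_{\mathcal C}(i)$, take for $t$ the point of $I_{\mathcal B}(i)$ nearest to $z_i$. This gives
$$
\|\operatorname{dist}(Y_i,I_{\mathcal B}(i))\|\le2a_i+2\operatorname{dist}(z_i,I_{\mathcal B}(i)).
$$
For the other items the left side is zero. Minkowski's inequality now gives $\big(\mathbb E\,\Phi_q(Y,\mathcal B)^q\big)^{1/q}\le6\Delta$.

Finally, every ranking $\sigma$ is within distance $2\Phi_q(\sigma,\mathcal B)$ of an extension of $\mathcal B$. To see this, let $x_i$ be the projection of $\sigma(i)$ on $I_{\mathcal B}(i)$, and let $\sigma'$ sort $x$. Then $\sigma'$ extends $\mathcal B$, and Lemma 4 with singleton buckets gives
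$$
\|x-\sigma'\|_q\le\|x-\sigma\|_q=\Phi_q(\sigma,\mathcal B).
$$
Applying this to $\sigma=Y$, we obtain $\Delta_q(\mathcal B)\le\Delta+12\Delta$. ∎

**Proof of (ii).** Consider $P_\eta$ with $0<\eta<1/2$, and put $\omega=\eta/(1-\eta)$. For the shape $(t,n-t)$ we have two pairs of bounds.

- If item $1$ is in the first bucket, then $\Delta_q^q\ge\eta(n-t)^q$. Segmenting $(1,2,\dots,n)$ achieves at most twice this value.
- If item $1$ is in the second bucket, then $\Delta_q^q\ge(1-\eta)t^q$. Segmenting $(2,\dots,n,1)$ achieves at most twice this value.

In both cases, the upper bound comes from moving item $1$ to the nearest end of its interval, which shifts each item it passes by one place.

Let $\pi$ sort the $s$-centres. If $s=1$, then $\pi$ is the identity. The choice $t=1$ gives a ratio of $q$-th powers of at least $\omega(n-1)^q/2$, which is unbounded.

If $s>1$, the centre of item $1$ is $1+\theta(n-1)$, where $\theta/(1-\theta)=\omega^{1/(s-1)}$. The centre of each item $j\ge2$ lies in $[j-1,j]$. Hence $\pi(1)=\theta n+O(1)$.

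Cutting at $t=\pi(1)$ puts item $1$ in the first bucket, and cutting at $t=\pi(1)-1$ puts it in the second. As $n\to\infty$, the larger of the two ratios of $q$-th powers has lower limit at least
$$
\tfrac12\max(R,1/R),\qquad R=\omega\Big(\frac{1-\theta}{\theta}\Big)^q=\omega^{\,1-q/(s-1)} .
$$
Since $s\ne q+1$, this tends to infinity as $\eta\to0$. ∎
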